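# A tight sub-constant improvement for the satisfiable positive semidefinite noncommutative Grothendieck problem in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

The positive semidefinite noncommutative Grothendieck problem asks for the maximum of a positive semidefinite quadratic form over the $n\times n$ unitary matrices. Its optimal constant approximation ratio is $1/2$. We determine the order of the sub-constant term for quasi-polynomial time on *satisfiable* instances, those whose optimum equals the top eigenvalue of the form. On these, a randomized algorithm achieves $1/2+c/\sqrt{\log n}$ in time $n^{O(\log n)}$. No quasi-polynomial algorithm achieves $1/2+C/\sqrt{\log n}$ unless NP has randomized quasi-polynomial algorithms. The standard relaxation cannot certify this ratio, since its known integrality gap is $1/2+O(1/\log n)$. The analysis rests on a sharp lower bound for the trace norm of a Gaussian sum of unitaries. That bound also shows that a real sum-of-squares formula of size $[r,s,N]$ with $r\ge C\log N$ must have $N-s=\Omega(N/\sqrt{\log N})$.

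## 1 Introduction

Let $\mathcal A$ be a positive semidefinite (PSD) operator on the space $M_n$ of complex $n\times n$ matrices, with inner product $\langle A,B\rangle=\operatorname{tr}(A^*B)/n$. The PSD, or "little", noncommutative Grothendieck problem is
$$\operatorname{OPT}(\mathcal A)=\max_{U\text{ unitary}}\operatorname{QP}_{\mathcal A}(U),\qquad \operatorname{QP}_{\mathcal A}(U)=\langle U,\mathcal AU\rangle .$$
If $\mathcal A$ reads only the diagonal of $U$, this is the complex form of the usual PSD Grothendieck problem. See Naor, Regev and Vidick (2014) for applications of the noncommutative problem, including robust PCA and Procrustes alignment.

The standard semidefinite relaxation is
$$\text{maximize }\sum_r\langle X_r,\mathcal AX_r\rangle\quad\text{subject to }\sum_rX_rX_r^*=\sum_rX_r^*X_r=I. \tag{1}$$
Building on Haagerup (1985), Naor, Regev and Vidick round it with ratio $1/2$. This is the best published guarantee that we know.

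The constant cannot be raised. Haagerup and Itoh (1995) give instances with integrality gap $1/2+O(1/\log n)$. Briët, Regev and Saket (2017) show that every constant ratio above $1/2$ is NP-hard. Both constructions use forms whose relaxed value equals the top eigenvalue. Accordingly, scale so that $0\preceq\mathcal A\preceq I$ and call an instance *satisfiable* if $\operatorname{OPT}(\mathcal A)=1$. The main example is the projection onto a subspace that contains a unitary, or equivalently a maximally entangled state.

Frostig and Wang (2014) faced the analogous barrier of $2/\pi$ in the commutative problem and passed it by a term that vanishes with $n$. They asked how large such a term can be, and whether other relaxations admit one. We answer this for satisfiable noncommutative instances in quasi-polynomial time. The term is of order $1/\sqrt{\log n}$, the square root of the limit that the Haagerup–Itoh example imposes on (1).

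The algorithm's analysis has two parts. First, if rounding gains only $\varepsilon$ over $1/2$, then a Gaussian sample from the relaxation is within $O(\varepsilon)$ of a matrix of about half rank. For a stronger relaxation, this yields matrices that anticommute up to error $O(\varepsilon)$ *in trace norm*. Second, such matrices need dimension $\exp(\Omega(1/\varepsilon^2))$.

Earlier dimension bounds for almost anticommuting matrices use Hilbert–Schmidt errors (Slofstra, 2011; Ostrev and Vidick, 2016; Pellegrino and Raposo, 2026). They do not suffice here, because an error of rank $\varepsilon n$ can have normalized Hilbert–Schmidt norm $\sqrt\varepsilon$. We exchange the approximate system with an exact one, an idea used by Chao, Reichardt, Sutherland and Vidick (2017). The new point is to exchange all modes at once through a single Hamiltonian, so that trace-norm errors accumulate slowly.

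### 1.1 Formal setup and main result

**Notation.** Write $\tau$ for the normalized trace, $\|A\|_p=(\tau|A|^p)^{1/p}$, and $\|A\|_\infty$ for the operator norm. For random $A$, put $\|A\|_{L_p}=(\mathbb E\|A\|_p^p)^{1/p}$. Let $\{A,B\}=AB+BA$ and $P^\perp=I-P$. Throughout, $n\ge2$, and $c$, $C$ and the constants in $\lesssim$ are positive and absolute.

If $\mathcal A$ is the projection onto a subspace $\mathcal S$, then trace duality gives
$$\operatorname{OPT}(\mathcal A)=\max_{0\ne W\in\mathcal S}\|W\|_1^2/\|W\|_2^2. \tag{2}$$

A *pseudo-expectation of degree $2D$* is a linear functional $\tilde{\mathbb E}$ on those functions on the unitary group that are polynomials of degree at most $2D$ in the entries and their conjugates. It must satisfy $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}|p|^2\ge0$ when $\deg p\le D$. Choose matrices $X_1,\dots,X_d$ with $\sum_rX_r\otimes\overline{X_r}=\tilde{\mathbb E}\,U\otimes\overline U$. They are feasible for (1). The *Gaussian sample* of $\tilde{\mathbb E}$ is
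$$X=\sum_rg_rX_r,$$
where the $g_r$ are independent standard complex Gaussians.

> **Algorithm 1.**
> 1. Maximize $\tilde{\mathbb E}\operatorname{QP}_{\mathcal A}(U)$ over pseudo-expectations of degree $C\log n$, to additive error $c/\log n$.
> 2. Draw the Gaussian sample $X$.
> 3. Output a unitary $\widehat U$ with $X=\widehat U|X|$.

Step 1 is a semidefinite program of size $n^{O(\log n)}$ with a bounded feasible set. Haar measure is strictly feasible. Its moments are rational, are computable by the formula of Collins and Śniady (2006), and determine the linear relations among monomials. So the ellipsoid method applies. We ignore the precision of steps 2 and 3, and polynomial factors in the bit length of $\mathcal A$.

**Theorem 1.** *If $0\preceq\mathcal A\preceq I$ and $\operatorname{OPT}(\mathcal A)\ge1-c/\log n$, then Algorithm 1 runs in time $n^{O(\log n)}$ and*
$$\mathbb E\operatorname{QP}_{\mathcal A}(\widehat U)\ge\frac12+\frac c{\sqrt{\log n}}.$$

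**Theorem 2.** *A deterministic reduction, running in time $N^{O(\log\log N)}$, maps a 3SAT formula of size $N$ to an orthogonal projection $\mathcal A$ on some $M_n$ with the following property. If the formula is satisfiable, then $\operatorname{OPT}(\mathcal A)=1$. Otherwise $\operatorname{OPT}(\mathcal A)\le1/2+C/\sqrt{\log n}$.*

Thus Theorem 1 is optimal up to the value of $c$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}N})$. It follows from the next inequality.

**Theorem 3.** *The Gaussian sample of any pseudo-expectation of degree at least $C\log n$ satisfies*
$$\mathbb E\|X\|_1\ge\frac1{\sqrt2}+\frac c{\sqrt{\log n}}.$$
*In particular, this holds for $X=k^{-1/2}\sum_{j\le k}g_jU_j$, for all $k$ and all $n\times n$ unitaries $U_j$.*

The leading constant is that of the noncommutative Khintchine inequality (Haagerup and Musat, 2007). The second term has the optimal order, even for actual unitaries.

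Section 2 describes a sample whose trace norm is close to $1/\sqrt2$. Section 3 proves Theorems 3 and 1, and gives the application to sums of squares. Section 4 reviews the integrality gap of (1) and proves Theorem 2.

## 2 Gaussian sample rank

Two reductions are harmless in proving Theorem 3. Replacing $U$ by $U\otimes I$ lets us assume that $n$ is large. Mixing in Haar measure with a weight tending to zero lets us assume that $d=n^2$ and that the $X_r$ form a basis of $M_n$. Then
$$U=\sum_r\xi_r(U)X_r,\qquad \tilde{\mathbb E}\,\overline{\xi_r}\xi_s=\delta_{rs}.$$
Put $\varepsilon=\max\{\mathbb E\|X\|_1-1/\sqrt2,\ 1/n\}$. We must show that $\varepsilon\gtrsim1/\sqrt{\log n}$.

For fixed $A$, the constraints in (1) give $\|XA\|_{L_2}=\|AX\|_{L_2}=\|A\|_2$. More generally, if $F$ is a matrix polynomial of degree at most $3$ in the $g_r,\overline{g_r}$, then
$$\|XF\|_{L_2},\ \|X^*F\|_{L_2},\ \|FX\|_{L_2}\le4\|F\|_{L_2}. \tag{3}$$
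To see this, write $X=\sum h_rY_r$ with real Gaussians $h_r$, so that $\sum Y_rY_r^*=\sum Y_r^*Y_r=I$. Multiplication by $h_r$ is $\partial_r+\partial_r^*$. On polynomials of degree $k$,
$$\Big\|\sum Y_r\partial_rF\Big\|_{L_2}^2\le\sum\|\partial_rF\|_{L_2}^2\le k\|F\|_{L_2}^2.$$
The same holds with $Y_r^*$ or with right multiplication. Apply this with $k=3$, and its adjoint with $k=4$.

**Lemma 4.** *Let $s$ be a uniformly chosen singular value of $X$. Then $\mathbb E\,s^2(2-s^2)^2\lesssim\varepsilon$ and $\mathbb E\,s(2-s^2)^2\lesssim\varepsilon$.*

*Proof.* Wick's formula gives $\mathbb Es^2=1$ and $\mathbb Es^4=2$. Hence
$$\mathbb Es-\frac1{\sqrt2}=\mathbb E\Big[s-\frac{6s^2-s^4}{4\sqrt2}\Big]=\frac{\mathbb E\,s(s-\sqrt2)^2(s+2\sqrt2)}{4\sqrt2}.$$
So $\mathbb E\,s(s-\sqrt2)^2\lesssim\varepsilon$. Let $w=s^2(2-s^2)^2$. Applying (3) to $F=X(2-X^*X)$ gives $\mathbb E\,s^2w\le16\,\mathbb Ew$. At least half of $\mathbb Ew$ therefore comes from $s^2\le32$, where $w\lesssim s(s-\sqrt2)^2$. This proves the first bound. For the second, treat $s\le1$ and $s>1$ separately. ∎

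The second bound says that the small singular values have mean $O(\varepsilon)$, whereas the first would give only $O(\sqrt\varepsilon)$. This is the source of the improvement.

### 2.1 Splitting along one sample

We expand the family around one of its members, as is classical for spaces of matrices of bounded rank (Flanders, 1962). Let $Z,Z'$ be independent copies of $X$.

**Lemma 5.** *There are orthogonal projections $P,Q$ of equal rank, and matrices $M=QMP$ and $M^-$ with $M^-M=P$ and $\|M\|_\infty,\|M^-\|_\infty\le4$, such that the blocks*
$$b(Z)=PZQ^\perp,\qquad b'(Z)=P^\perp ZQ$$
*and the two remaining blocks satisfy*
$$\|PZQ\|_{L_2}^2+\|P^\perp ZQ^\perp\|_{L_2}^2\lesssim\varepsilon, \tag{4}$$
$$\|b'(Z)Mb(Z')+b'(Z')Mb(Z)\|_{L_1}\lesssim\varepsilon. \tag{5}$$

*Proof.* Let $W$ be a third independent copy. Let $P$ and $Q$ be the spectral projections of $WW^*$ and $W^*W$ for $[1,3]$. Put
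$$M_0=W^*WW^*-4W^*,\qquad M=M_0P.$$
The nonzero singular values of $M$ lie in $[1,4]$, so its pseudo-inverse serves as $M^-$. We prove (4) and (5) on average over $W$, and then fix a good $W$.

When $s^2\notin[1,3]$, we have $|2-s^2|\ge1$. Lemma 4 therefore bounds each of the following by $O(\varepsilon)$:
$$\|W^*W-2Q\|_{L_2}^2,\quad \|W^*P^\perp\|_{L_2}^2,\quad \|W^*WQ^\perp\|_{L_2}^2,\quad \|W^*WQ^\perp\|_{L_1},\quad \|M_0-M\|_{L_1}. \tag{6}$$
The same holds with $(W,P,Q)$ replaced by $(W^*,Q,P)$.

If $\alpha,\beta>0$ and $\alpha^2+\beta^2=1$, then $Y=\alpha W+\beta e^{it}Z$ is distributed as $X$. Set $F(Y)=2Y-YY^*Y$. Its Fourier coefficient at $e^{it}$ is
$$\alpha^2\beta(2Z-ZW^*W-WW^*Z)+\beta^3F(Z).$$
By Lemma 4, the expression in parentheses has $L_2$ norm $O(\sqrt\varepsilon)$. By (6), so does
$$Z-ZQ-PZ=P^\perp ZQ^\perp-PZQ.$$
The two terms on the right are orthogonal, which proves (4).

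Next, $Y(2-Y^*Y)^2$ has $L_1$ norm $O(\varepsilon)$. Its Fourier coefficient at $e^{2it}$ is $\alpha^3\beta^2\,\Xi+\alpha\beta^4\,\Xi'$, where $\Xi'$ does not depend on $\alpha,\beta$ and
$$\Xi=ZM_0Z+ZW^*ZW^*W+WW^*ZW^*Z.$$
Using two fixed values of $\alpha$ gives $\|\Xi\|_{L_1}\lesssim\varepsilon$.

For fixed $A,B$ we have
$$\|ZAZ\|_{L_1}\le\|A\|_1,\qquad \|ZBZA\|_{L_1}\lesssim\min\{\|B\|_\infty\|A\|_1,\ \|B\|_2\|A\|_2\}. \tag{7}$$
These follow from Cauchy–Schwarz and (3). Where $\|A\|_1$ appears, first factor $A=A_1A_2$ with $\|A_i\|_2^2=\|A\|_1$.

Now consider $P^\perp\Xi Q^\perp$. For its second term, apply (7) with $A=W^*WQ^\perp$, once with the bounded matrix $B=W^*P$ and once with $B=W^*P^\perp$. By (6), this term has $L_1$ norm $O(\varepsilon)$. The third term is symmetric. In the first term, replacing $M_0$ by $M$ costs $O(\varepsilon)$. Thus
$$\|b'(Z)Mb(Z)\|_{L_1}=\|P^\perp ZMZQ^\perp\|_{L_1}\lesssim\varepsilon.$$
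Apply this to $(Z\pm Z')/\sqrt2$ and subtract to obtain (5). ∎

## 3 Rounding from high degree

So far we have used only the constraints in (1). We now use the higher moments.

Take two independent pseudo-random unitaries $U,V$, meaning that we use the product functional $\tilde{\mathbb E}\otimes\tilde{\mathbb E}$. It is nonnegative on squares, since its moment matrix is a tensor product of PSD matrices. Also take fermionic operators $\theta_1,\dots,\theta_d\in M_{2^d}$ with
$$\{\theta_r,\theta_s\}=0,\qquad\{\theta_r,\theta_s^*\}=2\delta_{rs}I.$$
They satisfy $\tau(\theta_r)=0$ and $\tau(\theta_r^*\theta_s)=\delta_{rs}$. These operators appear only in the analysis.

We work with polynomials $F(U,V)$ whose coefficients lie in $M_n\otimes M_{2^d}$, and we usually omit tensor signs. Define
$$\varphi(F)=\tilde{\mathbb E}\,\tau(F),\qquad\|F\|=\varphi(F^*F)^{1/2},\qquad\Theta=\sum_rX_r\theta_r.$$
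Every polynomial below has degree $O(\log n)$, and we take the degree of $\tilde{\mathbb E}$ large enough to cover them.

The functional $\varphi$ is tracial and satisfies Cauchy–Schwarz. Multiplication on either side by $U$, $V$ or their adjoints preserves $\|\cdot\|$. Multiplication by a constant $B$ increases it by a factor of at most $\|B\|_\infty$. Call $F$ *plain* if its coefficients lie in $M_n\otimes I$. For plain $F$,
$$\|F\Theta\|=\|\Theta F\|=\|F\|. \tag{8}$$

### 3.1 Anticommutation in trace norm

We need a substitute for the trace norm of a polynomial. Write $F\approx G$ if
$$F-G=\sum_jF_jG_j,\qquad\sum_j\|F_j\|\,\|G_j\|\lesssim\varepsilon,$$
where the factors have degree $O(1)$. The relation holds *plainly* if the factors can be taken plain.

These relations survive adjoints. They also survive multiplication on either side by $U$, $V$, their adjoints, and constants in $M_n$ of norm $O(1)$. By (8), a plain relation may in addition be multiplied by one factor $\Theta$, after which it need not be plain.

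We use the noncommutative Khintchine inequality of order two.

**Fact** (Haagerup and Pisier, 1993, §3). *Every array $F_{rs}\in M_n$ is a sum of four arrays $F^1,\dots,F^4$ with the following property. Form the block row of all the $F^1_{rs}$, the block column of all the $F^2_{rs}$, and the block matrices $[F^3_{rs}]_{r,s}$ and $[F^4_{rs}]_{s,r}$. Each has unnormalized trace norm at most $C\,\mathbb E\operatorname{tr}|\sum g_rg'_sF_{rs}|$, where $g,g'$ are independent standard Gaussian vectors.*

For $Y\in\{U,V,\Theta\}$, write $b_Y=PYQ^\perp$ and $b'_Y=P^\perp YQ$. Define
$$a_Y=b_V^*b_Y,\qquad H=a_\Theta+a_\Theta^*.$$

**Lemma 6.** $\{H,a_U\}\approx0$ *and* $\|a_U\|^2=1/2+O(\varepsilon)$.

*Proof.* For $Y\in\{U,V\}$, unitarity gives
$$b_Y^*b_Y=Q^\perp-(P^\perp YQ^\perp)^*(P^\perp YQ^\perp),$$
and there are similar formulas for $b_Yb_Y^*$ and $b_Y'^*b'_Y$. Since $Y$ and $Z$ have the same second moments, (4) shows that, plainly,
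$$b_Y^*b_Y\approx Q^\perp,\qquad b_Yb_Y^*\approx P,\qquad b_Y'^*b'_Y\approx Q. \tag{9}$$
Consequently $a_U^*a_U\approx Q^\perp\approx a_Ua_U^*$ plainly. Applying $\varphi$ to (9) gives $\tau(Q^\perp)=\tau(P)+O(\varepsilon)$. As $\tau(P)=\tau(Q)$, this proves the norm claim.

We claim that for distinct $Y,Y'\in\{U,V,\Theta\}$,
$$b'_YMb_{Y'}+b'_{Y'}Mb_Y\approx0, \tag{10}$$
and that this holds plainly for the pair $U,V$. The left side is $\sum\eta_r\eta'_sF_{rs}$, where
$$F_{rs}=b'(X_r)Mb(X_s)+b'(X_s)Mb(X_r)$$
and $\eta,\eta'$ are two of the systems $\xi(U),\xi(V),\theta$. The two systems commute with each other and with $M_n$. Each is orthonormal, and so is the system of products $\eta_r\eta'_s$.

Apply the Fact and (5). Factor each of the four block matrices into two matrices whose squared Hilbert–Schmidt norms equal its trace norm. For example, $F^3_{rs}=\sum_jB_{rj}C_{js}$ with $\sum\|B_{rj}\|_2^2=\sum\|C_{js}\|_2^2\lesssim\varepsilon$. This contributes
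$$\sum_j\Big(\sum_r\eta_rB_{rj}\Big)\Big(\sum_s\eta'_sC_{js}\Big)\approx0.$$
The array $F^4$ is symmetric. For $F^1$ and $F^2$, both indices $r,s$ lie in the same factor, and we use orthonormality of the products. This proves (10).

By (10) and (9),
$$b'_VM\,b_\Theta b_V^*b_U\approx-b'_\Theta Mb_Vb_V^*b_U\approx-b'_\Theta Mb_U,$$
$$b'_VM\,b_Ub_V^*b_\Theta\approx-b'_UMb_Vb_V^*b_\Theta\approx-b'_UMb_\Theta.$$
The sum of the right sides is $\approx0$, again by (10). Multiply the sum on the left by $b_V^*M^-b_V'^*$. Since $M^-b_V'^*b'_VM\approx P$ plainly, we obtain
$$\{a_\Theta,a_U\}\approx0.$$
Now multiply on both sides by $a_U^*$. Each $a_Y$ equals $Q^\perp a_YQ^\perp$, so this gives $\{a_\Theta,a_U^*\}\approx0$. Taking adjoints gives $\{a_\Theta^*,a_U\}\approx0$. Add this to the last display. ∎

### 3.2 From anticommutation to dimension

The dimension enters through the following tail bound.

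**Lemma 7.** *There is $\Lambda=O(\sqrt{\log n})$, with $\Lambda\ge1$, for which the following holds. Let $L=\sum Y_r\otimes\eta_r$, where the $Y_r\in M_n$ are feasible for (1) and the $\eta_r$ obey the same relations as the $\theta_r$. Then $L=L'+L''$ with $\|L'\|_\infty\le\Lambda$ and $\|L''\|_2\le n^{-10}$.*

*Proof.* Conjugation by the reflection $\eta_r^*\eta_r-I$ negates $\eta_r$ and fixes the other $\eta_s$. So inserting random signs in the sum does not change the singular values of $L$. The Hermitian dilations $B_r$ of the summands satisfy $\sum B_r^2\preceq2I$. The matrix Rademacher bound (Tropp, 2012) states that
$$\mathbb E\operatorname{tr}e^{t\sum\pm B_r}\le\operatorname{tr}e^{t^2\sum B_r^2/2}.$$
Hence at most a $2e^{-u^2/4}$ fraction of the singular values exceed $u$. Truncate them at $C\sqrt{\log n}$. ∎

*Proof of Theorem 3.* Put $a_r=b_V^*b(X_r)$. Then $a_U=\sum\xi_r(U)a_r$ and $H=\sum(a_r\theta_r+a_r^*\theta_r^*)$. The fermionic relations give
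$$\{H,\theta_r^*\}=2a_r.$$
Split $\Theta=\Theta'+\Theta''$ by Lemma 7, and define $H'$ like $H$ with $\Theta'$ in place of $\Theta$. Then $H'$ is Hermitian and depends only on $V$. Multiplication by $H'$ has norm at most $2\Lambda$, and $\|H-H'\|\le2n^{-10}$. Since $\varepsilon\ge1/n$,
$$\{H',a_U\}\approx0,\qquad\|\{H',\theta_r^*\}-2a_r\|\lesssim n^{-10}. \tag{11}$$

Let $T=14\Lambda$. For $0\le t\le T$, set
$$E_t=\sum_{j\le J}\frac{(itH')^j}{j!},$$
where $J=O(\log n)$ is chosen so that $2\Lambda\sum_{j\ge J}(4\Lambda T)^j/j!\le n^{-10}$. This is possible because $\Lambda T=O(\log n)$. The polynomials $E_t^*E_t-I$ and $\frac d{dt}E_t-iH'E_t$ contain only powers of $H'$ above $J$, and multiplication by either has norm at most $n^{-10}$. In particular, multiplication by $E_t$ on either side has norm at most $2$.

We track two quantities:
$$f(t)=\varphi(a_U^*E_ta_UE_t)=\sum_r\varphi(a_r^*E_ta_rE_t),\qquad g(t)=\sum_r\varphi(a_r^*E_t\theta_r^*E_t).$$
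The two forms of $f$ agree because $a_r$ and $E_t$ do not involve $U$.

*Lower bound on $g$.* We have
$$f'(t)=i\varphi\big(a_U^*E_t\{H',a_U\}E_t\big)+O(n^{-10}).$$
Expand $\{H',a_U\}=\sum F_jG_j$ according to (11). Each term contributes at most
$$\|a_U^*E_tF_j\|\,\|G_jE_t\|\le4\|F_j\|\,\|G_j\|.$$
Thus $|f'|\lesssim\varepsilon$, and Lemma 6 gives $f(t)=1/2+O(\varepsilon T)$ on $[0,T]$. Next, $g(0)=0$. By (11) and $d=n^2$, we have $g'(t)=2if(t)+O(n^{-8})$. Therefore
$$|g(T)|\ge T(1-C\varepsilon T)-1. \tag{12}$$

*Upper bound on $g$.* Put $G=b_VE_T$. Since $a_r^*=Q^\perp X_r^*b_V$, Cauchy–Schwarz gives
$$|g(T)|\le2\Big\|\sum_rX_r^*G\theta_r^*\Big\|.$$
For $L=\sum_kB_k\otimes C_k\in M_n\otimes M_{2^d}$, define
$$\mathcal K_L(G)=\sum_k(B_k\otimes I)\,G\,(I\otimes C_k^{\mathsf T}).$$
The map $L\mapsto\mathcal K_L$ is a $*$-representation on the coefficient space, so $\|\mathcal K_L(G)\|\le\|L\|_\infty\|G\|$. Our sum is $\mathcal K_L(G)$ for $L=\sum X_r^*\otimes\overline{\theta_r}$. Split this $L$ by Lemma 7. The bounded part contributes at most $2\Lambda$.

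For the other part, write $G=\sum_{i,j\le n}e_{ij}\otimes G_{ij}$ in matrix units. Then
$$\mathcal K_{L''}(G)=\sum_{i,j}(I\otimes G_{ij})\,\mathcal K_{L''}(I)\,(e_{ij}\otimes I).$$
We know that $\|GB\|\le2\|B\|_2$ for every constant $B$. Hence $\tilde{\mathbb E}G^*G\preceq4I$, and so $\tilde{\mathbb E}G_{ij}^*G_{ij}\preceq4I$. Also $\|\mathcal K_{L''}(I)\|_2=\|L''\|_2$. Each of the $n^2$ terms thus has norm at most $2n^{-10}$. Altogether,
$$|g(T)|\le4\Lambda+1. \tag{13}$$

Since $T=14\Lambda$, inequalities (12) and (13) force $C\varepsilon T\ge1/2$. So $\varepsilon\gtrsim1/\sqrt{\log n}$. For large $n$ this exceeds $1/n$, and the theorem follows. ∎

*Proof of Theorem 1.* Step 1 gives $\mathbb E\langle X,\mathcal AX\rangle\ge1-\eta$ with $\eta=2c/\log n$. Hence $\|(I-\mathcal A)X\|_{L_2}^2\le\eta$. Since $\langle\widehat U,X\rangle=\|X\|_1$ and $\mathbb E\langle X,\mathcal AX\rangle\le1$,
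$$\big(\mathbb E\operatorname{QP}_{\mathcal A}(\widehat U)\big)^{1/2}\ge\big|\mathbb E\langle\widehat U,\mathcal AX\rangle\big|\ge\mathbb E\|X\|_1-\sqrt\eta.$$
Apply Theorem 3, taking the constant $c$ of Theorem 1 small enough. ∎

### 3.3 Sharpness and sums of squares

**Lemma 8.** *If $\|A^2\|_\infty\le\rho$ or $\|A^{\mathsf T}A\|_\infty\le\rho$, then $\|A\|_1^2\le(\|A\|_2^2+\rho)/2$.*

*Proof.* Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $A$, which are also those of $A^{\mathsf T}$. For any square $B,C$, intersecting singular subspaces gives $\sigma_j(B)\sigma_{n+1-j}(C)\le\|BC\|_\infty$. So $\sigma_j\sigma_{n+1-j}\le\rho$. Now apply Cauchy–Schwarz to the average of $(\sigma_j+\sigma_{n+1-j})/2$. ∎

For even $m$, let $\gamma_1,\dots,\gamma_m$ be anticommuting Hermitian unitaries of size $2^{m/2}$. Put $\Gamma(y)=\sum y_j\gamma_j$ for $y\in\mathbb C^m$. Then $\Gamma(y)^2=(y^{\mathsf T}y)I$, so
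$$\|\Gamma(y)\|_1^2\le\tfrac12\big(|y|^2+|y^{\mathsf T}y|\big). \tag{14}$$
For $y=g/\sqrt m$ we have $\mathbb E|y^{\mathsf T}y|\le\sqrt{2/m}$. Thus Theorem 3 is sharp up to the value of $c$.

A *sum-of-squares formula of size $[r,s,N]$* is an identity
$$(x_1^2+\dots+x_r^2)(y_1^2+\dots+y_s^2)=z_1^2+\dots+z_N^2$$
with each $z_k$ bilinear in $x$ and $y$. The Hurwitz–Radon theorem shows that $s=N$ forces $r=O(\log N)$. Bounds that use only the nonsingularity of $(x,y)\mapsto z$ cannot force $N-s\ge r$, because nonsingular bilinear maps exist with $N=r+s-1$. See Shapiro (2000) for both facts. Theorem 3 forces a much larger excess when $r$ is small.

**Corollary 9.** *A formula of size $[r,s,N]$ with real coefficients and $N\ge2$ satisfies*
$$\frac{N-s}N\ge\frac c{\sqrt{\log N}}-\frac1{2\sqrt r}.$$
*In particular, $N-s=\Omega(N/\sqrt{\log N})$ when $r\ge C\log N$.*

*Proof.* The formula supplies real $N\times s$ matrices $A_j$ with $A_i^{\mathsf T}A_j+A_j^{\mathsf T}A_i=2\delta_{ij}I$. Complete each to an orthogonal matrix $U_j$, and let $X=r^{-1/2}\sum g_jU_j$. Write $X=A+B$, where $A$ retains the first $s$ columns.

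We have $\|A^{\mathsf T}A\|_\infty=|\sum g_j^2|/r$, so Lemma 8 gives $\mathbb E\|A\|_1\le1/\sqrt2+1/(2\sqrt r)$. The matrix $B$ has rank at most $N-s$, and $\mathbb E\|B\|_2^2=(N-s)/N$. Hence $\mathbb E\|B\|_1\le(N-s)/N$. Compare with Theorem 3. ∎

## 4 Integrality gap and hardness

We first recall from Haagerup and Itoh (1995) why (1) is insufficient. Let $n=\binom{2k+1}k$, and identify both $\Lambda^k\mathbb C^{2k+1}$ and $\Lambda^{k+1}\mathbb C^{2k+1}$ with $\mathbb C^n$. Let $\mathcal A$ be the projection onto the span of the maps $\omega\mapsto e_r\wedge\omega$. After division by $\sqrt{k+1}$, these maps are feasible for (1) and have value $1$. Each nonzero element of their span is a multiple of a partial isometry of relative rank $(k+1)/(2k+1)$. By (2),
$$\operatorname{OPT}(\mathcal A)=\frac12+\frac1{4k+2}=\frac12+\Theta\Big(\frac1{\log n}\Big).$$
So (1) cannot distinguish this instance from a satisfiable one, while the relaxation in Algorithm 1 can for large $n$.

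For Theorem 2 we use the linear consistency constraints and the Clifford test of Briët, Regev and Saket (2017), with two changes. We replace smooth Label Cover by a tensor power whose error decays exponentially. We also hash the labels to a small set of Clifford generators.

**Lemma 10.** *Given a 3SAT formula of size $N$ and an integer $K\ge C$, one can construct in time $N^{O(K)}$ a set $\mathcal V$ and a rational subspace $\mathcal H$ of vectors $a=(a_v)_{v\in\mathcal V}$, with $a_v\in\mathbb C^{7^K}$, such that:*

1. *If the formula is satisfiable, some $a\in\mathcal H$ has every $a_v$ equal to a standard basis vector.*
2. *Otherwise, every $a\in\mathcal H$ satisfies $\sum_v\|a_v\|_\infty^2\le e^{-cK}\sum_v|a_v|^2$.*

The proof balances shrinking the norm against growing the support, in the manner of approximate ground state projections (Arad, Landau and Vazirani, 2012).

*Proof.* By the PCP theorem in the form of Feige (1998), we may assume the following. Each clause has three distinct variables, and each variable occurs five times. If the formula is unsatisfiable, every assignment violates a constant fraction of the clauses.

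Let $\mathcal V_0$ be the set of clauses. The seven labels of a clause are its satisfying assignments. Whenever clauses $v,w$ share a variable, add an edge whose maps $\pi_v,\pi_w$ read that variable from a label. Also add a bounded-degree expander on $\mathcal V_0$, whose edge maps send all labels to one symbol. Extend the maps linearly, and define $h$ on $\mathbb C^{\mathcal V_0\times[7]}$ by
$$\langle a,ha\rangle=\frac1{14\Delta}\sum_{\text{edges }vw}|\pi_va_v-\pi_wa_w|^2,$$
where $\Delta=O(1)$ is the maximum degree. Then $0\preceq h\preceq I$. Put $\mathcal V=\mathcal V_0^K$ and $\mathcal H=(\ker h)^{\otimes K}$. Part 1 is immediate.

Suppose that the formula is unsatisfiable. Call a vector *thin* if each block has at most one nonzero entry.

*One coordinate.* Let $a$ be thin, with $|a_v|=\alpha_v$. Its support, extended arbitrarily on zero blocks, is a labeling. A constant fraction of the clauses lie on edges violated by this labeling. Indeed, give each variable the value it has in its first clause; every clause falsified by this assignment lies on such an edge. A violated edge contributes $\alpha_v^2+\alpha_w^2$ to the sum defining $h$. The expander contributes $\Omega(\sum(\alpha_v-\bar\alpha)^2)$, where $\bar\alpha$ is the mean. Together these give $\langle a,ha\rangle\ge c_0|a|^2$ for a constant $c_0\in(0,1]$.

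For a general unit vector $a$, let $a'$ keep a largest entry of each block. Then $|h^{1/2}a|\ge\sqrt{c_0}-2|a-a'|$. Draw a block and label $(v,\lambda)$ with probability $|a_v(\lambda)|^2$. The Shannon entropy of a distribution $p$, in nats, is at least $1-\max p$. Thus $|a-a'|^2\le\operatorname{Ent}(\lambda\mid v)$, and
$$\langle a,ha\rangle\ge c_0/2-4\operatorname{Ent}(\lambda\mid v). \tag{15}$$

*Many coordinates.* Let $h_i$ be $h$ acting on the $i$th tensor factor, and let $\bar h=K^{-1}\sum h_i$. Take a unit vector $u$ and draw $(v,\lambda)\in\mathcal V_0^K\times[7]^K$ from it in the same way. Apply (15) to every slice along each coordinate. By the chain rule,
$$\langle u,\bar hu\rangle\ge\frac{c_0}2-\frac4K\sum_i\operatorname{Ent}(\lambda_i\mid v,\lambda_{-i})\ge\frac{c_0}2-\frac4K\operatorname{Ent}(\lambda\mid v).$$
This is at least $c_0/4$ if every block of $u$ has at most $e^{c_0K/16}$ nonzero entries.

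Let $u_0$ be a thin unit vector, and put $u_j=(I-\bar h)^ju_0$. Each $h_i$ multiplies the largest support size of a block by at most $7(\Delta+1)$. There are $\binom{K+j}j$ monomials of degree at most $j$ in the commuting $h_i$. So each block of $u_j$ has at most
$$\binom{K+j}j\big(7(\Delta+1)\big)^j\le e^{c_0K/16}$$
nonzero entries, provided that $j\le c_1K$ for a small constant $c_1$. In this range,
$$|u_{j+1}|^2\le\langle u_j,(I-\bar h)u_j\rangle\le(1-c_0/4)|u_j|^2.$$
For $a\in\mathcal H=\ker\bar h$, it follows that $|\langle a,u_0\rangle|=|\langle a,u_j\rangle|\le e^{-\Omega(K)}|a|$. Choose $u_0$ proportional to the vector that keeps a largest entry of each block of $a$. ∎

*Proof of Theorem 2.* Let $m$ be a power of two of order $\log N\log\log N$. Apply Lemma 10 with $K=O(\log m)$ large enough that $e^{-cK}\le1/m$.

Give each label $\lambda$ a bucket $j_\lambda\in[m]$ and a phase $\omega_\lambda\in\{\pm1,\pm i\}$. Take the pairs $(j_\lambda,\omega_\lambda)$ uniform and four-wise independent, from a sample space of size $\operatorname{poly}(7^K,m)$. For each seed and each $v$, set
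$$y=\sum_\lambda\omega_\lambda a_v(\lambda)e_{j_\lambda}\in\mathbb C^m.$$
Let $W(a)$ be the block diagonal matrix with blocks $\Gamma(y)$, over all seeds and all $v$. Its size $n$ satisfies $\log n=O(K\log N+m)=O(m)$. Output the projection $\mathcal A$ onto $\{W(a):a\in\mathcal H\}$. This takes time $\operatorname{poly}(n)=N^{O(\log\log N)}$.

If the formula is satisfiable, then part 1 of Lemma 10 gives a unitary $W(a)$. So $\operatorname{OPT}(\mathcal A)=1$.

Otherwise, take $a\in\mathcal H$ with $\mathbb E_v|a_v|^2=1$. Averaging over seeds gives $\mathbb E|y|^2=|a_v|^2$, so $\|W(a)\|_2=1$. Also
$$y^{\mathsf T}y=\sum_\lambda\omega_\lambda^2a_v(\lambda)^2+2\sum_{\lambda<\mu}\mathbf 1[j_\lambda=j_\mu]\,\omega_\lambda\omega_\mu a_v(\lambda)a_v(\mu).$$
The summands are orthogonal, so
$$\mathbb E|y^{\mathsf T}y|^2\le\|a_v\|_\infty^2|a_v|^2+\frac2m|a_v|^4.$$
By (14), Cauchy–Schwarz and part 2 of Lemma 10,
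$$\|W(a)\|_1^2\le\frac12+\frac12\,\mathbb E_v\Big[\|a_v\|_\infty|a_v|+\sqrt{2/m}\,|a_v|^2\Big]\le\frac12+\frac{1+\sqrt2}{2\sqrt m}.$$
The theorem follows from (2) and $\log n=O(m)$. ∎

## 5 Concluding remarks

On satisfiable PSD instances, quasi-polynomial time buys an additive term of order $1/\sqrt{\log n}$ over the ratio $1/2$. It buys no more unless NP has randomized quasi-polynomial algorithms. Here the standard relaxation has the right constant but the wrong sub-constant term, and Clifford generators replace the Haagerup–Itoh example as the extremal case.

Two restrictions remain. The first is the running time. Logarithmic degree is used only for the Taylor polynomial $E_t$, and we do not know whether constant degree suffices.

The second is the promise on the optimum. Theorem 2 applies to the unrestricted problem, but Theorem 1 does not. For general instances the dual solution can weight the matrix algebra by a state other than the trace, and the flow of Section 3.2 need not preserve that state. We expect the same threshold there, but have not proved it.

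Finally, it would be interesting to know whether the fraction $1/\sqrt{\log N}$ in Corollary 9 can be replaced by a constant.

## References

- I. Arad, Z. Landau and U. Vazirani. Improved one-dimensional area law for frustration-free systems. *Physical Review B* 85, 2012.
- J. Briët, O. Regev and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing* 13, 2017.
- R. Chao, B. Reichardt, C. Sutherland and T. Vidick. Overlapping qubits. *ITCS*, 2017.
- B. Collins and P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Communications in Mathematical Physics* 264, 2006.
- U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM* 45, 1998.
- H. Flanders. On spaces of linear transformations with bounded rank. *Journal of the London Mathematical Society* 37, 1962.
- R. Frostig and S. I. Wang. A sub-constant improvement in approximating the positive semidefinite Grothendieck problem. arXiv:1408.2270, 2014.
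- U. Haagerup. The Grothendieck inequality for bilinear forms on C\*-algebras. *Advances in Mathematics* 56, 1985.
- U. Haagerup and T. Itoh. Grothendieck type norms for bilinear forms on C\*-algebras. *Journal of Operator Theory* 34, 1995.
- U. Haagerup and M. Musat. On the best constants in noncommutative Khintchine-type inequalities. *Journal of Functional Analysis* 250, 2007.
- U. Haagerup and G. Pisier. Bounded linear operators between C\*-algebras. *Duke Mathematical Journal* 71, 1993.
- A. Naor, O. Regev and T. Vidick. Efficient rounding for the noncommutative Grothendieck inequality. *Theory of Computing* 10, 2014.
- D. Ostrev and T. Vidick. Entanglement of approximate quantum strategies in XOR games. arXiv:1609.01652, 2016.
- D. M. Pellegrino and A. Raposo Jr. Hilbertian Kahane–Salem–Zygmund inequalities: extremizers and quantitative gaps. arXiv:2608.08246, 2026.
- D. B. Shapiro. *Compositions of Quadratic Forms*. De Gruyter, 2000.
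- W. Slofstra. Lower bounds on the entanglement needed to play XOR non-local games. *Journal of Mathematical Physics* 52, 2011.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 2012.
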